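# A Square-Root Law for Counting X3SAT Solutions with Several Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem #X3SAT asks for the number of assignments that make exactly one literal true in each clause, where clauses have at most three literals. Dynamic programming along one recursive bisection of the $n$ variables needs tables of size $2^{\Omega(n)}$ in the worst case. The recent refutations of the Exponential Time Hypothesis avoid this by adding up several computations whose errors cancel. We determine, up to a factor $\log 2r$ in the exponent, what a sum of $r$ dynamic programs can achieve when $r\log r\le(\log n)/16$. The programs are multilinear, each follows its own tree of variables, and their sum must give the count for all weights on the literals.

In this range, tables of size $2^{O(n/\sqrt r)}$ suffice over the rationals for every X3SAT formula. Conversely, some X3SAT formulas need tables of size $2^{\Omega(n/(\sqrt r\log 2r))}$, over every field and for all $r\le n/\log^4 n$. The lower bound is unconditional, and it places no restriction on the trees or the coefficients.

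## 1 Introduction

In the Exact Satisfiability problem, XSAT, one is given a formula $\varphi$ in conjunctive normal form and looks for an assignment that makes exactly one literal true in each clause. The restriction to clauses of at most three literals is X3SAT, and its counting version is #X3SAT. Throughout, $n$ is the number of variables.

Hoi, Jain and Stephan [11] solved #X3SAT in time $O(1.1120^n)$. Their algorithm finds a small bisection using the theorem of Monien and Preis [14], branches on the variables that cross it, and solves the two sides separately. It keeps a weight for every literal, so it computes a weighted count. Methods that only branch and split into components cannot be subexponential on formulas built from expanders [3].

In 2026, preprints of OpenAI [16] and Anthropic [7] refuted the Exponential Time Hypothesis. Their results, generalised by Gaspers [9], solve #X3SAT in time $2^{O(n/\sqrt{\log n})}$. Subexponential algorithms for #XSAT [5] and for optimisation with large weights [12] followed. In the approach of [7, 9], the count is written as a sum of signed terms, and different terms are split along different partitions of the instance.

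This raises the question of how much one gains from several decompositions in place of one. In particular, is the square root in the exponent forced, or would a better algebraic identity give much more from the same number of decompositions?

We answer this for sums of dynamic programs. Let $w_r(\varphi)$ be the smallest table size for which $r$ multilinear dynamic programs, each following a tree of its own, add up to the weighted count of $\varphi$. Section 2 gives the definition. For large $n$ we prove the following.

- **Upper bound (Theorem 7).** If $r\log r\le(\log n)/16$, then every X3SAT formula has $w_r(\varphi)\le 2^{O(n/\sqrt r)}$ over the rationals.
- **Lower bound (Theorem 11).** There are X3SAT formulas, with at most three occurrences of each variable, for which $w_r(\varphi)\ge 2^{\Omega(n/(\sqrt r\log 2r))}$ over every field and for all $r\le n/\log^4 n$.

Where both bounds apply, dividing the exponent by $g$ therefore takes about $g^2$ programs. With $O(\log n)$ programs, no choice of identities improves the exponent $n/\sqrt{\log n}$ by more than a factor $O(\log\log n)$.

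We do not improve the running time for #X3SAT, and the lower bound does not apply to all algorithms. It says nothing about sums with more than $n/\log^4n$ trees. The recursion in [9] chooses its groupings separately for each term, so it may use that many. Our upper bound shows that $O(\log n/\log\log n)$ fixed orders already come within a factor $O(\sqrt{\log\log n})$ of its exponent.

The upper bound builds on the crossing decomposition of [7, 9]. What is new there is a recursion that ends with only $r$ orders, all fixed in advance.

The lower bound uses Nisan's rank method [15] and Raz's observation that an unbalanced product has deficient rank [17]. When the trees are linear orders, our programs are read-once oblivious algebraic branching programs. For sums of $r$ of these, and for other polynomials, Anderson et al. [1] obtain the exponent $n/r^{O(r)}$. Chatterjee et al. [4] allow very many summands, with an exponent sublinear in $n$. A uniformly random partition typically has imbalance only $O(\sqrt n)$ on a given set. Our main step constructs one partition whose imbalance is nearly $n/\sqrt r$ against all $r$ trees at once.

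## 2 Preliminaries

Logarithms are binary, and $[P]$ is $1$ if $P$ holds and $0$ otherwise. For an assignment $h$, let $S_\varphi(h)$ be $1$ if $h$ satisfies $\varphi$ exactly and $0$ otherwise. As in [11], a *cardinality vector* $\vec c$ gives a weight to each literal. The *weighted count* of a function $F$ on assignments is
$$\sum_h F(h)\prod_{\ell\text{ true in }h}\vec c(\ell).$$
For $F=S_\varphi$ and all weights equal to $1$, this is the number of solutions.

**Definition 1.** Let $F$ be a field-valued function of variables with finite domains, and let $X$ be a set of these variables. Then $\operatorname{rk}_X(F)$ is the least number of terms in a representation of $F$ as a sum of products $f\cdot g$, where $f$ depends only on $X$ and $g$ only on the other variables.

Equivalently, it is the rank of $F$ as a matrix whose rows are the assignments to $X$. For example, let $\varphi=(x_1\vee y_1)\wedge\dots\wedge(x_k\vee y_k)$. If $X$ contains one variable of each clause, then $S_\varphi$ is a permutation matrix, of rank $2^k$. If $X$ is a union of clauses, the rank is $1$.

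The rank is subadditive in $F$, and it is the same for $X$ and its complement. It does not increase when a variable is fixed or summed out. For disjoint sets $X$ and $Y$,
$$\operatorname{rk}_{X\cup Y}(F)\le \operatorname{rk}_X(F)\operatorname{rk}_Y(F).\tag{1}$$
To see this, let $V_X$ be the span of the functions obtained from $F$ by fixing all variables outside $X$. Then $\dim V_X=\operatorname{rk}_X(F)$ and $V_{X\cup Y}\subseteq V_X\otimes V_Y$.

**Definition 2.** A *variable tree* is a rooted binary tree whose leaves are the variables. The *width* of $F$ along the tree is the maximum of $\operatorname{rk}_X(F)$, where $X$ ranges over the sets of leaves below a node.

For example, a recursive bisection is a variable tree. A linear order is a variable tree whose leaf sets are the prefixes and the single variables.

A *multilinear dynamic program* along a tree computes a table of field elements at each node. The table at a leaf $x$ is a linear function of $(\vec c(x),\vec c(\bar x))$. The table at an inner node is a bilinear function of the tables of its children. The table at the root has one entry, the output. The coefficients may depend on the formula in any way, but not on $\vec c$. The following fact is standard; see [15] for orders.

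**Lemma 3.** *There is such a program with tables of at most $W$ entries that outputs the weighted count of $F$ for every $\vec c$ if and only if $F$ has width at most $W$ along the tree.*

**Proof.** Suppose the width is at most $W$. At the node with leaf set $X$, store the weighted counts of a basis of $V_X$, using $F$ itself at the root. The inclusion $V_{X\cup Y}\subseteq V_X\otimes V_Y$ gives the bilinear rules.

Conversely, give the literals true in $h$ weight $1$ and the others weight $0$. The output is then $F(h)$. It is linear in the table at the node with leaf set $X$, with coefficients that depend only on the variables outside $X$. Hence $\operatorname{rk}_X(F)\le W$. ∎

**Definition 4.** The *$r$-width* $w_r(\varphi)$ is the least $W$ such that $S_\varphi=F_1+\dots+F_r$, where each $F_i$ has width at most $W$ along some variable tree.

For example, $w_1(\varphi)$ is the table size of the best single program. For $r>1$, the functions $F_i$ may be nonzero on assignments that are not solutions, as long as these values cancel.

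Finally, let $p(L)$ be the number of partitions of the integer $L$, with $p(0)=1$. We write $|\mu|$ for the sum of the parts of a partition $\mu$. The function $p$ is nondecreasing, and
$$p(L)\le 2^{4\sqrt L},\qquad p\big((\lambda+1)^2\big)\ge 2^\lambda.\tag{2}$$
The first inequality follows from the classical bound $p(L)\le e^{\pi\sqrt{2L/3}}$ [8]. For the second, take any subset of $\{1,\dots,\lambda\}$ and add one larger part.

## 3 Construction of the Dynamic Programs

In this section all functions take rational values. We first decompose two crossing equality tests, then a cube of equality tests, and then the formula.

### 3.1 Two crossing tests

For $L_1=L_2$, the next lemma gives the exponent $\sqrt2$ of [9, Lemma 15], and we claim no novelty for it. We need tests of unequal sizes, so we include a proof. The function used is Wick's formula for the four-point function of a free boson [6].

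**Lemma 5.** *Let $x,v$ range over the partitions of $L_1$, let $y,u$ range over the partitions of $L_2$, and put $L=L_1+L_2$. Then*
$$[x=v]\,[y=u]=\sum_{j=0}^{4L}T_j(x,y,u,v),$$
*where*
$$\operatorname{rk}_{\{x,y\}}(T_j)\le(4L+2)\,p(\lfloor j/2\rfloor),\qquad \operatorname{rk}_{\{x,u\}}(T_j)\le(4L+2)\,p(\lfloor 2L-j/2\rfloor).$$

**Proof.** Let $\alpha,\beta$ be indeterminates. Place the parts of $x,y,u,v$ at the points
$$z_x=\alpha+\beta,\quad z_y=\alpha-\beta,\quad z_u=-\alpha+\beta,\quad z_v=-\alpha-\beta.$$
For a part $a$ at a point $z$ and a part $b$ at a different point $z'$, define the symmetric weight
$$\langle a,z;\,b,z'\rangle=\partial_z^a\partial_{z'}^b\ln(z-z')=\frac{(-1)^{a-1}(a+b-1)!}{(z-z')^{a+b}}.$$
Regard all parts as distinguishable. Let $\Phi$ be the sum, over the perfect matchings of the parts that never match two parts at the same point, of the product of the weights.

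Each term of $\Phi$ is a constant times $\alpha^{-i_1}\beta^{-i_2}(\alpha+\beta)^{-i_3}(\alpha-\beta)^{-i_4}$. Here $i_1,\dots,i_4$ are nonnegative and add up to $2L$, with $i_3\le2L_1$ and $i_4\le2L_2$. Hence
$$N=(\alpha\beta)^{2L}(\alpha+\beta)^{2L_1}(\alpha-\beta)^{2L_2}\,\Phi=\sum_{j=0}^{4L}N_j\,\alpha^{4L-j}\beta^j$$
is a homogeneous polynomial. Its coefficients $N_j$ are functions of $x,y,u,v$.

*The sum.* At $(\alpha,\beta)=(1,-1)$, only the matchings with $i_3=2L_1$ survive. These match $x$ entirely with $v$, and hence $y$ with $u$. Thus
$$\sum_j(-1)^jN_j=2^{-2L}\,G(x,v)\,G(y,u).$$
Here $G(x,v)$ is the sum, over the bijections between the parts $a$ of $x$ and the parts $b$ of $v$, of $\prod(-1)^{a-1}(a+b-1)!$.

On the partitions of a fixed integer, the matrix $G$ is invertible. Indeed, the sign depends only on the row, and $G$ is block diagonal according to the number of parts. Moreover,
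$$(a+b-1)!=\int_0^\infty t^a\,t^b\,e^{-t}\,\frac{dt}{t}.$$
So each block, up to row signs and a positive factor, is the Gram matrix of the symmetrised monomials $t_1^{a_1}t_2^{a_2}\cdots$. These are linearly independent.

Apply the two inverse matrices to the arguments $v$ and $u$ of $2^{2L}(-1)^jN_j$, and call the result $T_j$. The $T_j$ have the required sum, and they have the same ranks as the $N_j$.

*The ranks.* Put $\alpha=1$ and expand in powers of $\beta$. A matched pair $a,b$ between $x$ and $y$, or between $u$ and $v$, contributes a constant times $\beta^{-a-b}$. Every other pair contributes, for some signs $\sigma,\sigma'$,
$$\langle a,1+\sigma\beta;\,b,-1+\sigma'\beta\rangle=\sum_{i,i'\ge0}\frac{(\sigma\beta)^i(\sigma'\beta)^{i'}}{i!\,i'!}\,\langle a+i,1;\,b+i',-1\rangle.$$
Let $\mu$ be the partition formed by the numbers $a+i$, and $\nu$ the partition formed by the numbers $b+i'$. The sum over the bijections between these parts depends only on $\mu$ and $\nu$. Collecting terms gives
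$$\beta^{2L}\Phi=\sum_{\mu,\nu}\beta^{|\mu|+|\nu|}\,f(x,y,\mu)\,H(\mu,\nu)\,g(u,v,\nu)$$
for some rational-valued functions $f,H,g$.

Now $N(1,\beta)$ is this series times a scalar polynomial. So $N_j$ involves only terms with $|\mu|+|\nu|\le j$. In each of them, $|\mu|\le j/2$ or $|\nu|\le j/2$. Group the terms by $\mu$ in the first case and by $\nu$ otherwise. This gives
$$\operatorname{rk}_{\{x,y\}}(N_j)\le2\sum_{\ell\le j/2}p(\ell)\le(4L+2)\,p(\lfloor j/2\rfloor).$$
Exchanging $\alpha$ with $\beta$ and $y$ with $u$ gives the other bound. ∎

### 3.2 Cubes of tests

An *$r$-cube* has a variable at each corner $s\in\{0,1\}^r$. Each of its $2^{r-1}$ pairs of opposite corners is a *cable*. A cable has a *level* $L\ge0$. Its two variables range over the partitions of $L$, and its *test* requires them to be equal. For a function of the corners, the *rank in direction $j$* is its rank for the set of corners with $s_j=0$.

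**Lemma 6.** *Let $r$ be a power of two. Consider $r$-cubes with $M$ cables in total, whose levels add up to at most $\Lambda$. The product of all their tests is a sum of at most $(4\Lambda+2)^{2M}$ terms of the following kind. Each term is a product of one function per cube, and there is a direction $j$ in which the ranks of these functions have product at most $2^{4\sqrt{M\Lambda/r}}$.*

**Proof.** We use induction on $r$. For $r=1$ we keep the product as a single term. The bound follows from (2) and the Cauchy–Schwarz inequality.

For $r>1$, write a corner as $(s,t)$ with $s,t\in\{0,1\}^{r/2}$. The corners
$$x=(s,t),\quad y=(s,\bar t),\quad u=(\bar s,t),\quad v=(\bar s,\bar t)$$
form a *rectangle* with the cables $xv$ and $yu$. The $M/2$ rectangles partition the cables. Apply Lemma 5 to every rectangle and expand the product.

Fix one resulting term. For each rectangle, call the two arguments of $p$ in Lemma 5 its *row level* and its *column level*. They add up to at most twice the sum of the levels of its cables. Therefore either the row levels or the column levels of all rectangles add up to at most $\Lambda$. By symmetry, assume that the row levels do.

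A rectangle function of row level $\ell$ is a sum of at most $4\Lambda+2$ functions of the form
$$\sum_{|\mu|=|\nu|=\ell}f(x,y,\mu)\,[\mu=\nu]\,g(u,v,\nu).$$
Expand again. So far there are at most $(4\Lambda+2)^M$ terms in all.

Regard $[\mu=\nu]$ as the test of a new cable of level $\ell$ between $s$ and $\bar s$. For a fixed old cube and a fixed pair $\{t,\bar t\}$, the new cables form an $(r/2)$-cube. There are $M/2$ new cables, of total level at most $\Lambda$. By induction, the product of their tests is a sum of at most $(4\Lambda+2)^M$ terms. Each has a direction $j$ in which the product of the ranks is at most
$$2^{4\sqrt{(M/2)\Lambda/(r/2)}}=2^{4\sqrt{M\Lambda/r}}.$$

Multiply such a term by the functions $f$ and $g$, and sum over the new variables. This gives one function per old cube. Each $f$ or $g$ involves only corners with a single value of $s$. Hence the rank of an old cube in direction $j$ is at most the product of the ranks of its new cubes. ∎

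### 3.3 The formula

**Theorem 7.** *Let $n$ be sufficiently large and let $r\log r\le(\log n)/16$. Every X3SAT formula $\varphi$ on $n$ variables has $w_r(\varphi)\le2^{O(n/\sqrt r)}$ over the rationals. The trees can be taken to be linear orders.*

**Proof.** Rounding $r$ down changes only the constant, so assume that $r$ is a power of two.

Each clause is an affine equation. As in [13], we keep a basis of these equations. This leaves at most $n+1$ clauses with the same solutions, and hence at most $4n$ incidences between variables and clauses. Call a variable *frequent* if it lies in more than $n^{1/4}$ clauses. There are at most $4n^{3/4}$ frequent variables. An incidence of any other variable is a *wire*, directed from the variable to the clause.

*Placement.* Let $Q=\{1,\dots,r\}^r$ and $K=|Q|\le n^{1/16}$. We give every variable and every clause a place in $Q$ so that:

1. for all $u,v\in Q$, at most $5n/K^2$ wires lead from $u$ to $v$;
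2. for all $j$ and $a$, at most $2n/r$ variables have $j$-th coordinate $a$.

Independent uniform places have both properties with positive probability. Two wires are independent unless they share a variable or a clause. So each count in the first condition has mean at most $4n/K^2$ and variance at most $4n(n^{1/4}+3)\le8n^{5/4}$. By Chebyshev's inequality and a union bound, the first condition fails with probability at most $8K^6n^{-3/4}=o(1)$. Similarly, the second fails with probability at most $r^3/n=o(1)$.

*Cubes.* For every $(u,v)\in Q^2$, create an $r$-cube. Put its corner $s$ at the place whose $j$-th coordinate is $u_j$ if $s_j=0$ and $v_j$ otherwise. Direct each cable away from its corner with $s_1=0$.

For fixed $s$, the map from $(u,v)$ to the places of $s$ and $\bar s$ is a bijection of $Q^2$. Hence every ordered pair of places is joined by exactly $2^{r-1}$ cables. The total number of cables is $M=K^22^{r-1}\le n^{3/16}$.

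Distribute the wires among the cables with the same endpoints, giving at most $\lambda=\lceil5n/M\rceil$ wires to each cable. Give every cable the level $(\lambda+1)^2$. By (2), we can encode the bits on its wires injectively as a partition.

For each wire, introduce a copy of its variable at the place of its clause. Consider the product of these factors:

- at the start of each cable, the condition that the corner encodes the values of the original variables;
- at the end of each cable, the condition that the corner encodes the values of the copies;
- for each clause, its exact satisfaction by the copies and the frequent variables;
- the tests of all cables.

Summing this product over the copies and the corners gives $S_\varphi$. Once the frequent variables are fixed, each factor of the first three kinds involves only one place.

*The orders.* Apply Lemma 6 to the tests, with $\Lambda=M(\lambda+1)^2$. There are $2^{O(n^{3/16}\log n)}$ terms. Since $M(\lambda+1)\le6n$, the product of the ranks in each term is at most $2^{24n/\sqrt r}$. Assign each term to one direction that satisfies this bound, and let $F_j$ be the total contribution of the terms with direction $j$. Then $S_\varphi=F_1+\dots+F_r$.

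For $F_j$, order the variables by their $j$-th coordinate. Let $X$ be the set of variables whose $j$-th coordinate is at most $a$, and divide all places in the same way. In every cube, the corners with the same value of $s_j$ lie on the same side. Fix the frequent variables and expand each cube function according to its rank in direction $j$. This shows that
$$\operatorname{rk}_X(F_j)\le2^{O(n^{3/16}\log n)}\cdot2^{4n^{3/4}}\cdot2^{24n/\sqrt r}.$$
Every prefix of the order consists of such a set $X$, possibly empty, and at most $2n/r$ further variables. By (1), each further variable at most doubles the rank. Hence $F_j$ has width $2^{O(n/\sqrt r)}$. ∎

## 4 Analysis of Arbitrary Sums of Dynamic Programs

The field is now arbitrary. There is a constant $0<\eta\le1$ such that, for every large even $N$, some simple cubic graph $G$ on $N$ vertices has at least $\eta|S|$ edges leaving each set $S$ of at most $N/2$ vertices [2]. Fix such a graph and let
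$$\varphi_G=\bigwedge_{e=uv\in E(G)}(x_u\vee x_v\vee x_e).$$
This formula has $n=5N/2$ variables, and each occurs at most three times.

Suppose that $S_{\varphi_G}=F_1+\dots+F_r$, where each $F_i$ has width at most $W$ along some tree. Assume that $n$ is large and $r\le n/\log^4n$. Put
$$\gamma=\frac{\eta}{4800},\qquad m=\left\lceil\frac{\log 4r}{\gamma}\right\rceil,\qquad Z=2+2\sqrt{r/\gamma},\qquad \tau=\frac{\gamma n}{4mZ}.$$
Thus $\tau=\Omega(n/(\sqrt r\log 2r))$.

We first find $m$ sets of small rank in each tree. We then reduce $\varphi_G$ to disjoint linked pairs of variables. Finally, we choose one variable from each pair so that every tree has a set that is far from balanced.

### 4.1 Blocks of a tree

**Lemma 8.** *For every $i$ there are disjoint sets of variables $U_{i,1},\dots,U_{i,m}$, called blocks, with*
$$|U_{i,b}|\le \frac n{4m}\qquad\text{and}\qquad\operatorname{rk}_{U_{i,b}}(F_i)\le W^2.$$
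*Their union $U_i$ satisfies $n/9\le|U_i|\le n/4$.*

**Proof.** Let $q=\lfloor n/(8m)\rfloor$. In the tree of $F_i$, pick a lowest node with at least $q$ unused leaves below it. Let these leaves form a set, and mark them as used. The set has between $q$ and $2q$ elements. Since $4mq\le n/2$, we can do this $2m$ times.

The picked nodes form a forest under the ancestor relation. It has fewer than $2m$ edges, so at least $m$ picked nodes have at most one child in it. The set of such a node is either the leaf set of a subtree or the difference of two nested leaf sets. In the second case its complement is a disjoint union of two sets of rank at most $W$. So in both cases its rank is at most $W^2$, by (1).

Take $m$ of these sets as the blocks. Their union has between $mq\ge n/9$ and $2mq\le n/4$ elements. ∎

### 4.2 Reduction to linked pairs

A set *splits* a pair of variables if it contains exactly one of them.

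**Lemma 9.** *There are disjoint pairs of variables $(a_1,b_1),\dots,(a_k,b_k)$ with the following properties.*

1. *Every $U_i$ splits at least $\gamma n$ of the pairs.*
2. *Fixing some of the other variables and summing out the rest turns $S_{\varphi_G}$ into $\prod_{s=1}^k[a_s\ne b_s]$.*

**Proof.** Call $(x_v,x_e)$ a *candidate* if $v$ is an endpoint of $e$. Fix $i$. Let $t$ be the number of candidates split by $U_i$, and let $S=\{v:x_v\in U_i\}$. We claim that $t\ge\eta n/50$.

Exactly $3|S|$ candidates have their vertex variable in $U_i$, and exactly $2(|U_i|-|S|)$ have their edge variable in $U_i$. These numbers differ by at most $t$, so
$$\big||U_i|-\tfrac52|S|\big|\le t/2.$$
If $t>n/10$, the claim holds. Otherwise Lemma 8 gives $N/20\le|S|\le N/2$. Every edge leaving $S$ yields a split candidate, so $t\ge\eta N/20=\eta n/50$.

Now let each vertex $v$ independently mark itself with probability $1/2$ and choose a uniform incident edge $e(v)$. Let $I$ be the set of marked vertices that have no marked neighbour. Select the pairs $(x_v,x_{e(v)})$ for $v\in I$. They are disjoint because $I$ is an independent set.

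Each candidate is selected with probability $1/48$. So the expected number of selected pairs split by $U_i$ is at least $2\gamma n$. Changing the choices of one vertex changes this number by at most $4$. By the bounded differences inequality, it is less than $\gamma n$ with probability $e^{-\Omega(n)}$. Since $r\le n$, some outcome has the first property for all $i$.

For the second property, set $x_u=0$ for all $u\notin I$ and sum out the unselected edge variables. Each edge has at most one endpoint in $I$, so the clause of an unselected edge contributes the factor $1$. The clause of $e(v)$ becomes $x_v\ne x_{e(v)}$. ∎

### 4.3 One partition against all trees

**Lemma 10.** *The variables of the pairs can be divided into sets $A$ and $B$, each containing one variable of every pair, so that every $i$ has a block $U_{i,j}$ with*
$$\big||A\cap U_{i,j}|-|B\cap U_{i,j}|\big|\ge\tau/2.$$

**Proof.** Put $v_{i,j}(s)=[a_s\in U_{i,j}]-[b_s\in U_{i,j}]$. A sign vector $\varepsilon\in\{-1,1\}^k$ describes a division: $a_s$ belongs to $A$ exactly when $\varepsilon_s=1$. The difference in the statement is then $\sum_s\varepsilon_sv_{i,j}(s)$. We first find a fractional vector with large differences, and then round it.

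*A random vote.* Let $P_{i,j}$ be the set of pairs with one variable in $U_{i,j}$ and the other outside $U_i$. For fixed $i$, these sets are disjoint. Each has at most $n/(4m)$ elements, and together they have at least $\gamma n$.

Choose independent uniform signs $g_{i,j}$ and define
$$Y_s=\sum_{(i,j):\,s\in P_{i,j}}g_{i,j}\,v_{i,j}(s).$$
Let $y_s$ be $Y_s/Z$ truncated to the interval $[-1,1]$, and put
$$D_{i,j}=\sum_sy_s\,v_{i,j}(s).$$

Each $Y_s$ has at most one term per tree, so $\mathbb E\,Y_s^2\le r$. By Chebyshev's inequality, $\Pr[|Y_s|>Z-2]\le\gamma/4$. Let $\mathcal E$ be the event that at most $\gamma n/2$ pairs have $|Y_s|>Z-2$. Since $k\le n$, Markov's inequality gives $\Pr[\mathcal E]\ge1/2$.

*Active blocks.* Fix $i$, and let $Y_s^{(i)}$ be $Y_s$ without the term of tree $i$. Call the pair $s$ *calm* if $|Y_s^{(i)}|\le Z-1$. Call the block $U_{i,j}$ *active* if $P_{i,j}$ contains at least $\gamma n/(4m)$ calm pairs. Both notions depend only on the signs of the other trees.

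On the event $\mathcal E$, the sets $P_{i,1},\dots,P_{i,m}$ contain at least $\gamma n/2$ calm pairs. The inactive blocks account for at most $\gamma n/4$ of these, and each active block for at most $n/(4m)$. Hence at least $\gamma m$ blocks are active.

*Independent chances.* Condition only on the signs of the trees other than $i$. Then $D_{i,j}$ is a function of $g_{i,j}$ alone. Indeed, a pair with $v_{i,j}(s)\ne0$ either belongs to $P_{i,j}$ or has both variables in $U_i$. In the latter case $Y_s$ has no term of tree $i$.

Change $g_{i,j}$ from $-1$ to $1$. No term $y_sv_{i,j}(s)$ decreases, and the term of each calm pair in $P_{i,j}$ increases by exactly $2/Z$. For an active block, $D_{i,j}$ therefore increases by at least $2\tau$. So at least one of the two signs gives $|D_{i,j}|\ge\tau$.

The signs of different blocks are independent. Thus the probability that tree $i$ has at least $\gamma m$ active blocks, while $|D_{i,j}|<\tau$ for all $j$, is at most $2^{-\gamma m}\le1/(4r)$. The probability that this happens for some $i$ is at most $1/4$, which is less than $\Pr[\mathcal E]$. We can therefore fix the signs so that every $i$ has an index $j(i)$ with $|D_{i,j(i)}|\ge\tau$.

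*Rounding.* Choose the signs $\varepsilon_s$ independently, with means $y_s$. By Hoeffding's inequality [10],
$$\Pr\Big[\Big|\sum_s\varepsilon_sv_{i,j(i)}(s)-D_{i,j(i)}\Big|\ge\frac\tau2\Big]\le2e^{-\tau^2/(8n)}.$$
Since $r\le n/\log^4n$, we have $\tau^2/n=\Omega(\log^2n)$. For large $n$ the probability is therefore less than $1/r$, and some $\varepsilon$ works for all trees. ∎

### 4.4 Comparing ranks

**Theorem 11.** *There is a constant $c>0$ such that, for all sufficiently large $n=5N/2$ with $N$ even, all $1\le r\le n/\log^4n$ and every field,*
$$w_r(\varphi_G)\ge2^{\,cn/(\sqrt r\log 2r)}.$$

**Proof.** Apply the fixing and summing of Lemma 9 to every $F_i$, and call the result $F_i'$. Take $A$ and $B$ from Lemma 10. The sum of the $F_i'$ is $\prod_s[a_s\ne b_s]$. With rows indexed by the assignments to $A$, this is a permutation matrix of rank $2^k$.

Fix $i$ and let $U$ be its block from Lemma 10. Put $a=|A\cap U|$ and $b=|B\cap U|$. By Lemma 8, $F_i'$ is a sum of at most $W^2$ products $f\cdot g$, where $f$ depends only on variables in $U$ and $g$ only on variables outside $U$.

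As a matrix with rows indexed by the assignments to $A$, such a product is the Kronecker product of a $2^a\times2^b$ matrix and a $2^{k-a}\times2^{k-b}$ matrix. Its rank is at most
$$2^{\min(a,b)}\cdot2^{\min(k-a,\,k-b)}=2^{k-|a-b|}\le2^{k-\tau/2}.$$
Adding over all products and all $i$ gives $2^k\le rW^2\,2^{k-\tau/2}$. Hence
$$\log W\ge\frac\tau4-\frac{\log r}2=\Omega\Big(\frac n{\sqrt r\log 2r}\Big).\qquad∎$$

## 5 The Number of Programs Needed for Weighted Counting

By Lemma 3, the two theorems can be stated as bounds on the number of programs.

**Corollary 12.** *There is a constant $c'>0$ such that the following holds for sufficiently large $n$. Consider sums of multilinear dynamic programs, with tables of at most $2^{n/g}$ entries, that compute the weighted count for every cardinality vector.*

1. *If $2\le g\le c'\sqrt{\log n/\log\log n}$, then $O(g^2)$ programs over the rationals suffice for every X3SAT formula on $n$ variables.*
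2. *If $2\le g\le n^{1/3}$, then $\varphi_G$ needs $\Omega(g^2/\log^2g)$ programs over every field.*

**Proof.** For the first part, apply Theorem 7 with $r=\lceil Cg^2\rceil$ for a large constant $C$. Its hypothesis holds if $c'$ is small enough.

For the second part, suppose that $r$ programs suffice. We may assume that $r\le g^2$, so Theorem 11 applies. It gives $\sqrt r\log 2r\ge cg$, and therefore $\sqrt r\ge cg/\log(2g^2)$. ∎

The programs in the first part compute a polynomial identity in the literal weights. They therefore also accept weights that are polynomials in a formal variable, which is how [11] counts the solutions of each total weight.

## 6 Conclusions

For $r\log r\le(\log n)/16$, the worst-case table size of a sum of $r$ multilinear dynamic programs for weighted #X3SAT over the rationals lies between
$$2^{\Omega(n/(\sqrt r\log 2r))}\qquad\text{and}\qquad2^{O(n/\sqrt r)}.$$
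Cancellation thus divides the exponent by about $\sqrt r$, and no other choice of trees or identities does substantially better.

Two questions remain open. The first is whether the factor $\log 2r$ can be removed. It comes from the number of blocks needed in Lemma 10.

The second is whether the square-root law continues beyond logarithmically many trees. Our construction stops there because the $r$-dimensional cubes must be filled with $O(n)$ wires. The lower bound continues much further. For fixed $0<\epsilon\le1/3$, it shows that tables of size $2^{n^{1-\epsilon}}$ would require $\Omega(n^{2\epsilon}/\log^2n)$ programs.

## References

1. M. Anderson, M. A. Forbes, R. Saptharishi, A. Shpilka, B. L. Volk. Identity testing and lower bounds for read-$k$ oblivious algebraic branching programs. *ACM Transactions on Computation Theory* 10 (2018).
2. B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9 (1988).
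3. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.
4. P. Chatterjee, D. Kush, S. Saraf, A. Shpilka. Lower bounds for set-multilinear branching programs. *CCC* 2024.
5. S. Chen, T. Jiang, Y. Zhu. Subexponential-time exact-one hitting set. arXiv:2611.00994.
6. P. Di Francesco, P. Mathieu, D. Sénéchal. *Conformal Field Theory.* Springer, 1997.
7. Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
8. P. Erdős. On an elementary proof of some asymptotic formulas in the theory of partitions. *Annals of Mathematics* 43 (1942).
9. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963).
11. G. Hoi, S. Jain, F. Stephan. A faster exact algorithm to count X3SAT solutions. *CP* 2020.
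12. A. Jabal Ameli, N. Mohrin, J. Nederlof, S. Wang. A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184.
13. B. M. P. Jansen, A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory* 11 (2019).
14. B. Monien, R. Preis. Upper bounds on the bisection width of 3- and 4-regular graphs. *Journal of Discrete Algorithms* 4 (2006).
15. N. Nisan. Lower bounds for non-commutative computation. *STOC* 1991.
16. OpenAI. Preprint refuting the Exponential Time Hypothesis, October 2026. Reference 68 of [9].
17. R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. *Journal of the ACM* 56 (2009).
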